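\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}

\title{Sharp coarse space estimates for economic adaptive BDDC algorithms
for three-dimensional plane wave Helmholtz systems with many directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we estimate the number of primal unknowns that BDDC algorithms
need for the weighted plane wave least-squares discretization studied by Peng,
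Shu, Wang and Zhong. We consider a constant wave number $\kappa$, cubic elements
and subdomains of sizes $h$ and $H$, and their family of $p$ directions, with $p$
sufficiently large. The economic adaptive algorithm with deluxe scaling, formed
from Dirichlet and Neumann problems on slabs of width $\eta$, is proved to select
\[
 p\,\Big(\frac Hh+\frac{H^2}{\eta^2}\log^2\frac{2\eta}{h}\Big)
\]
primal unknowns per subdomain, up to constant factors. This holds for
$\kappa\eta\le c\sqrt p$, tolerances at most $e^{b\sqrt p}$, and a face tolerance
at least $Cp^6(1+(\kappa h)^{-2})$, where $b\ge1$ is arbitrary and the constants
depend only on $b$. In this range, the choice $\eta=h$ makes a fixed fraction of
all interface unknowns primal, and the smallest width that gives the optimal order
$pH/h$ is of order $\sqrt{hH}\log(H/h)$. No other choice of face and edge
constraints does better if the largest eigenvalue of the preconditioned operator
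is to stay below $e^{b\sqrt p}$. The same lower bound holds for multiplicity
scaling and for every scaling of bandwidth $\eta$, and its first term holds for
all scalings.
\end{abstract}

\section{Introduction}

Plane wave methods approximate a solution of the Helmholtz equation by exact
solutions on each element. In the weighted plane wave least-squares (PWLS) method
\cite{MW,HY}, these pieces are joined by minimizing the jumps of their values and
normal derivatives. The resulting matrix is Hermitian positive definite but badly
conditioned, so the cost of the method depends on the preconditioner.

The BDDC method \cite{Do} is specified by primal constraints, which form the
coarse problem, and by scalings, which average the subdomain values. For finite
element discretizations of the Laplacian, multiplicity scaling and a bounded
number of constraints per subdomain give a condition number
$O((1+\log(H/h))^2)$; see \cite{TW,MDT}. Adaptive BDDC methods select the
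constraints from local eigenvalue problems and bound the condition number by a
multiple of a tolerance $\Theta$ \cite{MS,KRR,CW,KCW,PD}. Such a bound does not
say how many constraints are selected.

Peng, Shu, Wang and Zhong \cite{PSWZ} extended the adaptive algorithm of
\cite{PWS} to three-dimensional PWLS systems, with the eigenvalue problems of
\cite{KCW}, and proved the bound $C\Theta$. The exact Schur complements are
expensive. They therefore use the economic version \cite{DW,KRR}, in which a
subdomain is replaced by a slab of width $\eta$, and take $\eta=h$. They observe
large coarse spaces, particularly with multiplicity scaling. This raises the
question of whether better constraints, or another inexpensive scaling, could give
a small coarse space with the same guarantee.

The classical lower bounds for substructuring methods show that the logarithmic
estimates are sharp for prescribed coarse spaces \cite{BH,BS}. For overlapping and
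multiscale methods, the sizes of local spectral spaces have been estimated through
Kolmogorov widths \cite{BL,MAS,HMP}, and Ye \cite{Ye} has proved an error lower
bound for multiscale constructions that use only local information about a rough
coefficient. These results do not address the scaling or the slab width in BDDC.
We know of no earlier estimate of their effect on the size of the coarse space for
a plane wave system.

In this paper, we determine this effect for a constant wave number, uniform cubic
meshes and the directions of \cite{PSWZ}. Write $H=(m+1)h$ and $\eta=\ell h$, and
let $q\asymp\sqrt p$ be the order of the directions, defined in Section 2. Fix
$b\ge1$, and assume that $q$ exceeds an absolute constant,
$\kappa h\ge e^{-bq}$ and $\kappa\eta\le c_bq$. Suppose that the largest
eigenvalue of the preconditioned operator is at most $e^{bq}$. If $\ell\le c_bm$
and the scaling is economic deluxe or has bandwidth $\eta$, we prove that every
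interior face carries at least
\[
 c_b\,p\,m^2\ell^{-2}\log^2(2\ell)
\]
constraints, however they are chosen (Theorem \ref{thm:face}). For arbitrary
scalings and large $m$, every interior edge and its adjacent faces carry at least
$c_b\,pm$ constraints (Theorem \ref{thm:edge}). Conversely, the economic adaptive
algorithm with deluxe scaling attains the sum of these two bounds, provided its
face tolerance is at least $Cq^{12}(1+(\kappa h)^{-2})$ (Theorems
\ref{thm:upper} and \ref{thm:main}). For multiplicity scaling and for economic
deluxe scaling with $\eta=h$, the face bound also holds with the condition number
in place of the largest eigenvalue (Corollary \ref{cor:cond}). With these two
scalings, a fixed fraction of the face unknowns must therefore be primal even if
an exponentially large condition number is accepted. The lower bounds do not come
from counting propagating waves, since our assumptions allow $\kappa H=1$.

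The reason for these bounds is that the PWLS energy of a subdomain is very small
on approximations of all Helmholtz solutions. We construct many pairs of such
functions, one on each side of a face, which agree on a patch of the face and
vanish on the rest of the subdomain boundaries. A local scaling glues each pair
into a nonzero function of compact support, and such a function cannot have so
little energy. The construction uses the duality proof of quantitative Runge
approximation \cite{RS,GRZ} and approximation by matching Taylor coefficients
\cite{CD,MHP}. Our stability lemma adapts the duality argument of \cite{MW}. The
upper bound combines a face cutoff of the kind used in \cite{DSW} with the local
approximation of solutions, as in \cite{BL,MAS}.

The remaining sections are arranged as follows. Section 2 recalls the
discretization, and Section 3 defines the preconditioners. Section 4 contains the
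lower and upper bounds. Section 5 states the conclusions and their limitations.

\section{Problem formulation}

\subsection{Model problem}

Let $\Omega$ be a cube and let $\kappa>0$ be constant. We consider
\[
 -\Delta u-\kappa^2u=0\ \text{ in }\Omega,\qquad
 \partial_{\mathbf n}u+\mathrm i\kappa u=g\ \text{ on }\partial\Omega,
\]
on a uniform mesh of cubes of side $h$. From now on, lengths are measured in units
of $h$. The wave number becomes $t=\kappa h$, and the elements are
$K_j=j+(-\frac12,\frac12)^3$ with $j\in\Z^3$. A solution of $(\Delta+t^2)U=0$ is
called a $t$-solution.

For a point, $|x|$ is the maximum norm and $\|x\|_2$ is the Euclidean norm. For a
multi-index, $|\beta|$ is its order. We put $Q_\rho(y)=\{x:|x-y|\le\rho\}$ and
$Q_\rho=Q_\rho(0)$, and $\|\cdot\|_G$ is the norm of $L^2(G)$. The letter $C$
denotes absolute constants, and $c_b$ denotes positive constants depending only on
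$b$. Both may change from line to line.

\subsection{Weighted plane wave least squares discretization}

Let $q\ge1$ and $n_2=q+1$, and let $n_1\in\{2q+1,2q+2,2q+3\}$ not be divisible by
$4$. The directions of \cite{PSWZ} are the $p=n_1n_2$ unit vectors
\[
 (\cos\theta\cos\varphi,\ \cos\theta\sin\varphi,\ \sin\theta),\qquad
 \theta=\frac{2\pi r}{n_1},\quad \varphi=\frac{\pi s}{n_2},\quad
 0\le r<n_1,\quad 0\le s<n_2 .
\]
We denote them by $\alpha^1,\dots,\alpha^p$. Note that $2q^2\le p\le10q^2$. Set
$V=\operatorname{span}\{e^{\mathrm it\alpha^l\cdot x}:1\le l\le p\}$. A
\emph{discrete function} $u$ is equal to some $u_j\in V$ on each element $K_j$.
For a set $G$, define
\[
 J_G(u)=\sum_\gamma\int_{\gamma\cap G}
 \big(|[u]|^2+t^{-2}|[\partial_{\mathbf n}u]|^2\big)\,ds ,
\]
where $\gamma$ runs over the mesh faces and $[\cdot]$ is the jump. With the
weights of \cite{PSWZ}, the PWLS energy is a constant multiple of
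\begin{equation}\label{eq:a}
 a(u)=J_\Omega(u)+t^{-2}\|\partial_{\mathbf n}u+\mathrm itu\|_{\partial\Omega}^2 .
\end{equation}
It is positive definite. We identify Hermitian forms with their quadratic forms,
and we abbreviate $\Lambda=1+t^{-2}$.

\section{Adaptive BDDC algorithms}

\subsection{Globs}

As in \cite{PSWZ}, the subdomain boundaries cut through elements. Let
$\Omega=(\frac12,n_d(m+1)-\frac12)^3$ with $n_d\ge4$ and $m\ge1$. The planes
$x_i\in(m+1)\Z$ divide $\Omega$ into $N_d=n_d^3$ subdomains $D_r$, each containing
$m^3$ complete elements. Restricting the integrals in \eqref{eq:a} to $D_r$ and to
$\partial D_r\cap\partial\Omega$ gives forms $a_r$ with $a=\sum_ra_r$.

The cut elements are grouped into globs according to the subdomains that share
them. A face $F$ has $m^2$ elements, an edge $E$ has $m$, and a vertex has one.
Let $W_X$ be the space of discrete functions on a glob $X$, with the $L^2$ norm
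$\|\cdot\|$. Thus $\dim W_F=pm^2$ and $\dim W_E=pm$. A glob is \emph{interior} if
none of its subdomains touches $\partial\Omega$.

For a given face we always choose coordinates in which it consists of the elements
with $j_1=0$ and $1\le j_2,j_3\le m$. Its subdomains in $x_1>0$ and $x_1<0$ are
then called $D_1$ and $D_2$.

\subsection{BDDC preconditioner}

For each glob choose a dual subspace $U_X\subset W_X$, with $U_X=\{0\}$ at the
vertices. Its codimension $N_X$ is the number of primal unknowns on $X$, and the
coarse space has dimension $N_\Pi=\sum_XN_X$. For the subdomains sharing $X$,
choose linear scaling operators $D_X^{(r)}$ on $W_X$ with $\sum_rD_X^{(r)}=I$.

Let $\widetilde W$ consist of the families $w=(w_r)$, where $w_r$ is a discrete
function on the elements meeting $D_r$, such that $w_r|_X-w_s|_X\in U_X$ whenever
$D_r$ and $D_s$ share $X$. The form $\tilde a(w)=\sum_ra_r(w_r)$ is positive
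definite on $\widetilde W$. Indeed, if it vanishes, each $w_r$ is a single member
of $V$, these members agree because of the vertex constraints, and $a$ is positive
definite.

A discrete function is called discrete harmonic if it minimizes $a$ for its values
on the globs. Let $\widehat S$ be the operator of $a$ on these functions. Let
$E_Dw$ be the discrete harmonic function with
\[
 (E_Dw)|_X=\sum_rD_X^{(r)}w_r|_X\quad\text{for every }X .
\]
The BDDC preconditioner is defined by
\begin{equation}\label{eq:M}
 \langle g,M^{-1}g\rangle=\max_{0\ne w\in\widetilde W}
 \frac{|g(E_Dw)|^2}{\tilde a(w)}
\end{equation}
for linear functionals $g$. The extreme eigenvalues of $M^{-1}\widehat S$ satisfy
the standard relations \cite{MDT,PD}
\begin{equation}\label{eq:lmax}
 \lambda_{\min}\ge1,\qquad
 \lambda_{\max}=\max_{0\ne w\in\widetilde W}\frac{a(E_Dw)}{\tilde a(w)} .
\end{equation}

\subsection{Economic eigenvalue problems and scalings}

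Fix an integer $1\le\ell\le m$, corresponding to $\eta=\ell h$. For a face $F$ and
$r=1,2$, let $a_{r,\ell}$ be $a_r$ with its integrals restricted to
$|x_1|<\ell+\frac12$. The Dirichlet and Neumann Schur complements of the slab are
\begin{equation}\label{eq:slab}
\begin{aligned}
 S_F^{(r)}(v)&=\min\{a_r(u):\ u|_F=v,\ u=0\text{ on the other globs and for }
 |j_1|>\ell\},\\
 \bar S_F^{(r)}(v)&=\min\{a_{r,\ell}(u):\ u|_F=v\}.
\end{aligned}
\end{equation}
For $X=F$ they satisfy
\begin{equation}\label{eq:safe}
\begin{gathered}
 S_X^{(r)}(v)\ge\min\{a_r(u):\ u|_X=v,\ u=0\text{ on the other globs}\},\\
 0\le\bar S_X^{(r)}(u|_X)\le a_r(u).
\end{gathered}
\end{equation}
In particular, $S_X^{(r)}$ is positive definite. On the edges we allow any
Hermitian forms satisfying \eqref{eq:safe}, whether economic or not.

The parallel sum \cite{AD} of two positive semidefinite forms is
$(S:S')(v)=\min_{v_1+v_2=v}(S(v_1)+S'(v_2))$. It equals $S'(S+S')^{-1}S$ when
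$S+S'$ is invertible. The eigenvalue problem of \cite{KCW,PSWZ} is
\begin{equation}\label{eq:gevp}
 A_Xv=\lambda B_Xv,\qquad
 A_X(v)=\sum_r\sum_{s\ne r}S_X^{(r)}\big(D_X^{(s)}v\big),
\end{equation}
where $B_X$ is the parallel sum of all the $\bar S_X^{(r)}$. The form $A_X$ is
positive definite, so the eigenvalues lie in $(0,\infty]$. The \emph{adaptive
algorithm} takes for $U_X$ the span of the eigenvectors with
$\lambda\le\Theta_X$, where $\Theta_F,\Theta_E\ge1$ are the face and edge
tolerances.

The \emph{economic deluxe scaling} on a face is
$D_F^{(r)}=(S_F^{(1)}+S_F^{(2)})^{-1}S_F^{(r)}$. By the definition of the parallel
sum, every scaling satisfies
\begin{equation}\label{eq:T}
 A_F\ge T_F:=S_F^{(1)}:S_F^{(2)},
\end{equation}
and the economic deluxe scaling gives equality. A scaling has \emph{bandwidth}
$\ell$ if $(D_F^{(r)}v)_j$ depends only on the $v_i$ with $|i-j|\le\ell$. No bound
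on its norm is assumed. Multiplicity scaling, $D_F^{(r)}=\frac12I$, and all
scalings that act element by element are included for every $\ell$.

The following estimate is that of \cite{KCW,PSWZ}. We repeat their argument to
show that it needs only \eqref{eq:safe}.

\begin{lemma}\label{lem:known}
The adaptive algorithm satisfies $\lambda_{\max}\le C\max\{\Theta_F,\Theta_E\}$.
\end{lemma}

\begin{proof}
Let $\pi_X$ be the projection onto $U_X$ along the remaining eigenvectors. For
$w\in\widetilde W$,
\[
 (E_Dw-w_r)|_X=\sum_{s\ne r}D_X^{(s)}(\pi_Xw_s|_X-\pi_Xw_r|_X).
\]
Extend each of these values by zero on the other globs, and use \eqref{eq:safe}
and the minimality of $E_Dw$. This gives
$a(E_Dw)\le C\tilde a(w)+C\sum_X\sum_rA_X(\pi_Xw_r|_X)$. The eigenvectors are
$B_X$-orthogonal, so
$A_X(\pi_Xw_r|_X)\le\Theta_XB_X(w_r|_X)\le\Theta_Xa_r(w_r)$.
\end{proof}

\section{Theoretical estimates}

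We use three classical facts. First, if $U$ is a $t$-solution, then
$U(x)e^{tx_4}$ is harmonic in four variables. The interior estimates for harmonic
functions therefore give, for a $t$-solution in $Q_\rho(y)$,
\begin{equation}\label{eq:interior}
 |\partial^\beta U(y)|\le Ce^{t\rho}\,|\beta|!\,(C/\rho)^{|\beta|}\,
 \rho^{-3/2}\|U\|_{Q_\rho(y)} .
\end{equation}
Second, let $O$ be a bounded connected open set, $O_1\subset O$ a ball and
$O_2\subset O$ compact. There are $C'$ and $\vartheta\in(0,1)$, depending only on
these sets, such that every bounded harmonic function $f$ in $O$ satisfies
\cite{ARRV}
\begin{equation}\label{eq:small}
 \sup_{O_2}|f|\le C'\big(\sup_{O_1}|f|\big)^{\vartheta}
 \big(\sup_O|f|\big)^{1-\vartheta}.
\end{equation}
Third, let $P$ be a polynomial of degree at most $N\ge1$ on a square or cube $G$
with centre $y$ and side $\frac12$ or $1$. The inequalities of Markov, Nikolskii
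and Bernstein give
\begin{equation}\label{eq:poly}
 \sup_G(|P|+|\nabla P|)\le CN^5\|P\|_G,\qquad
 |\partial^\beta P(y)|\le(CN)^{|\beta|}\sup_G|P| .
\end{equation}

\subsection{Estimates for the plane wave space}

We first show that the members of $V$ behave like polynomials of degree $O(q)$.

\begin{lemma}\label{lem:V}
Let $0<t\le q$ and $v\in V$. Let $\gamma$ be a square of side $\frac12$ and centre
$y$, with sides parallel to the axes. For $R\ge1$ and every element $K$,
\begin{gather}
 \sup_{Q_R(y)}|v|\le(CR)^{Cq}e^{CtR}
 \big(\|v\|_\gamma+\|\partial_{\mathbf n}v\|_\gamma\big),\label{eq:growth}\\
 \sup_K(|v|+|\nabla v|)\le Cq^5\|v\|_K .\label{eq:inverse}
\end{gather}
\end{lemma}

\begin{proof}
Put $d=4q+3$. We claim that a monomial $\alpha^\beta$ of degree $k$ agrees on the
directions with a polynomial of degree at most $d$ whose coefficients have
absolute sum at most $12^k$.

Let $\zeta=\alpha_1+\mathrm i\alpha_2$. Then $\alpha^\beta$ is a combination of
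monomials of degree $k$ in $\zeta,\bar\zeta,\alpha_3$, with absolute coefficient
sum at most one. On the directions,
\[
 \zeta\bar\zeta=1-\alpha_3^2,\qquad
 \zeta^{2n_2}=\bar\zeta^{\,2n_2}=(1-\alpha_3^2)^{n_2}.
\]
Each monomial thus reduces to $\zeta^s$ or $\bar\zeta^{\,s}$, with
$s\le\min\{k,2q+1\}$, times a polynomial in $\alpha_3$ of degree at most $k$ and
coefficient sum at most $2^k$. The coordinate $\alpha_3$ takes at most $2q+3$
values, all in $[-1,1]$. Newton interpolation replaces $\alpha_3^e$ by a
polynomial of degree at most $2q+2$ with coefficient sum at most
$\sum_i\binom ei2^i=3^e$. Expanding $\zeta^s$ or $\bar\zeta^{\,s}$ proves the
claim.

For any point $y$, let
$M_v=\max_{|\beta|\le d}q^{-|\beta|}|\partial^\beta v(y)|$. The operator
$\partial^\beta$ multiplies the $l$-th plane wave by
$(\mathrm it\alpha^l)^\beta$. Since $t\le q$, the claim gives
\[
 |\partial^\beta v(y)|\le12^kt^{k-d}q^dM_v\le(12q)^kM_v,\qquad k=|\beta|>d .
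\]
Summing the Taylor series and using $k!\ge d!\,(k-d)!$, we obtain
\begin{equation}\label{eq:gM}
 \sup_{Q_R(y)}|v|\le(CR)^de^{CtR}M_v .
\end{equation}
Moreover, if $A$ is an integer exceeding an absolute constant, the Taylor
polynomial $P$ of $v$ of degree $Aq$ satisfies
\begin{equation}\label{eq:tail}
 \sup_{Q_1(y)}\big(|v-P|+|\nabla(v-P)|\big)\le e^{-Aq}M_v .
\end{equation}

Let $\gamma$ be normal to the $x_1$-axis. Since
$\partial_1^2v=-(\partial_2^2+\partial_3^2+t^2)v$, the maximum defining $M_v$ may
be restricted to $\beta_1\le1$ at the cost of a factor $3^d$. Applying
\eqref{eq:poly} to $P$ and $\partial_1P$ on $\gamma$ gives
\[
 M_v\le(CA)^{Cq}\big(\|P\|_\gamma+\|\partial_1P\|_\gamma\big).
\]
If instead $y$ is the centre of $K$, then \eqref{eq:poly} gives
$M_v\le(CA)^{Cq}\|P\|_K$. Fix $A$ so that $(CA)^{Cq}e^{-Aq}\le\frac14$ for all
$q\ge1$.

In the first case, \eqref{eq:tail} yields
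$M_v\le C^q(\|v\|_\gamma+\|\partial_1v\|_\gamma)$, and \eqref{eq:gM} proves
\eqref{eq:growth}. In the second case, the left side of \eqref{eq:tail} is at most
$\frac14\|P\|_K$. Hence $\|P\|_K\le2\|v\|_K$, and \eqref{eq:poly} proves
\eqref{eq:inverse}.
\end{proof}

We record two consequences for $t\le q$. If $K_i$ and $K_j$ are adjacent and
$\gamma$ is a square of side $\frac12$ in their common face, then
\begin{equation}\label{eq:jump}
 \sup_{Q_R(j)}|u_i-u_j|\le(CR)^{Cq}e^{CtR}J_\gamma(u)^{1/2},\qquad R\ge1 .
\end{equation}
Also,
\begin{equation}\label{eq:bounded}
 a(u)\le Cq^{10}\Lambda\|u\|_\Omega^2,\qquad
 \|S_F^{(r)}\|\le Cq^{10}\Lambda ,
\end{equation}
where the second inequality follows from the first by extension by zero.

\begin{lemma}\label{lem:approx}
Let $L\ge2$ and $tL\le q$. If $U$ is a $t$-solution with $|U|\le1$ in $Q_L(j)$,
then there is $v\in V$ such that
$\sup_{K_j}(|U-v|+|\nabla(U-v)|)\le(C/L)^q$.
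\end{lemma}

\begin{proof}
By Parseval's identity, a trigonometric polynomial of degree $q$ is bounded by
$\sqrt{2q+1}$ times its maximum on $2q+1$ or more equally spaced points. Let $P$
be a polynomial of degree at most $q$ in $\R^3$. Apply this bound first on the
$n_2$ great circles that contain the directions. Apply it next on each parallel,
which meets these circles in $2n_2$ equally spaced points. We obtain
\[
 \sup_{\|\alpha\|_2=1}|P(\alpha)|\le(2q+1)\max_l|P(\alpha^l)| .
\]

The functional $\Psi(P)=\big(P(\nabla/(\mathrm it))U\big)(j)$ vanishes on the
multiples of $\|\alpha\|_2^2-1$. Modulo such multiples, $P$ is a harmonic
polynomial of degree at most $q$. By the maximum principle and \eqref{eq:poly},
the coefficient sum of that polynomial is at most $C^q\max_l|P(\alpha^l)|$. From
\eqref{eq:interior} and $tL\le q$, it follows that
\[
 |\Psi(P)|\le\big(Cq/(tL)\big)^q\max_l|P(\alpha^l)| .
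\]
By the Hahn--Banach theorem, $\Psi(P)=\sum_l\gamma_lP(\alpha^l)$ with
$\sum_l|\gamma_l|\le(Cq/(tL))^q$.

The function $v=\sum_l\gamma_le^{\mathrm it\alpha^l\cdot(x-j)}$ has the same
derivatives as $U$ at $j$ up to order $q$. Its derivatives of order $q+1$ are
bounded by $t(Cq/L)^q$. By \eqref{eq:interior}, those of $U$ are bounded on $K_j$
by $(q+1)!\,(C/L)^{q+1}$. Taylor's formula completes the proof.
\end{proof}

\subsection{Functions of small energy}

The next lemma is a variant of \cite[Theorem 2]{GRZ}. We need it for disconnected
sets and approximate solutions, so we include the duality proof.

\begin{lemma}\label{lem:runge}
Let $\cK\subset Q_7$ be compact with connected complement, and let $\cN$ be an
open neighbourhood of $\cK$. There is $C'=C'(\cK,\cN)$ with the following
property. Let $R\ge1$ and $0<\tau\le R$, let $f$ be smooth with support in $Q_8$,
and put $g=(\Delta+\tau^2)f$. Then there is a $\tau$-solution $U$ in $Q_9$ with
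\[
 \sup_{\cK}|U-f|\le\epsilon:=C'\sup_{\cN}|g|+e^{-R}\sup|g|,\qquad
 \sup_{Q_9}|U|\le e^{C'R}\sup|g| .
\]
\end{lemma}

\begin{proof}
Let $\Phi_\tau(x)=-e^{\mathrm i\tau\|x\|_2}/(4\pi\|x\|_2)$, so that
$f=\Phi_\tau*g$. Fix a closed ball $B_0$ outside $Q_{10}$. For a complex measure
$\mu$ on $\cK$ of total variation one, put $\phi=\Phi_\tau*\mu$. Then
$\|\phi\|_{L^1(Q_8)}\le C$. Outside $\cK$, the function $\phi$ is a
$\tau$-solution bounded by $C/\operatorname{dist}(\cdot,\cK)$.

Choose a bounded connected open set $O'$ that contains
$B_0\cup(Q_8\setminus\cN)$ and has positive distance from $\cK$. Apply
\eqref{eq:small} to $\phi(x)e^{\tau x_4}$ in $O'\times(-1,1)$, and then use
Young's inequality. This gives
\[
 \sup_{Q_8\setminus\cN}|\phi|\le C'e^{\tau}\big(\sup_{B_0}|\phi|\big)^\vartheta
 \le16^{-3}e^{-R}+e^{C'R}\sup_{B_0}|\phi| .
\]
After enlarging $C'$, we have
\[
 \Big|\int f\,d\mu\Big|=\Big|\int g\phi\,dx\Big|
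 \le\epsilon+\Gamma\sup_{B_0}|\phi|,\qquad \Gamma=e^{C'R}\sup|g| .
\]
Consider the potentials $U=\Phi_\tau*\mu'$, where $\mu'$ is a measure on $B_0$ of
total variation at most $\Gamma$. They form a compact, convex and balanced subset
of the continuous functions on $\cK$. The supremum of $|\int U\,d\mu|$ over this
subset is $\Gamma\sup_{B_0}|\phi|$. By the Hahn--Banach theorem, its distance from
$f$ is at most $\epsilon$. Each of these potentials is bounded by $\Gamma$ on
$Q_9$.
\end{proof}

We now construct the pairs of functions described in the introduction.

\begin{lemma}\label{lem:packet}
There are absolute positive constants $\theta_0,L_0,q_0,C_2$ with the following
property. Let $q\ge q_0$, let $L\ge L_0$ be an integer with $tL\le q$, and put
$n=\lfloor\theta_0q\log L\rfloor$. There are linear maps $\bc\mapsto u^\pm$ from
$\mathbb C^{n^2}$ to the discrete functions on $\R^3$ such that:
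\begin{itemize}
\item[(a)] $u_j^\pm=0$ for $|j|>5L$, and $\|u^+\|_{\R^3}\le e^{C_2n}\|\bc\|_2$;
\item[(b)] $J_{\{\pm x_1>-L\}}(u^\pm)\le\Lambda e^{-2n}\|\bc\|_2^2$;
\item[(c)] $u_j^+=u_j^-$ if $|j|\le2L$ or $j_1=j_2=0$;
\item[(d)] $\sum_{j_1=0,\,|j|\le L}\|u_j^+\|_{K_j}^2\ge\|\bc\|_2^2$;
\item[(e)] $\sum_{j_1=j_2=0}\|u_j^+\|_{K_j}^2\ge\|\bc\|_2^2$ for all $\bc$ in a
subspace of dimension at least $n^2/(2L)$.
\end{itemize}
\end{lemma}

We shall take $\theta_0\le1$ and $\theta_0\log L_0\ge2$, so that
$n\ge\frac12\theta_0q\log L\ge q$. In this proof and in Section \ref{sec:lower},
$\cP$ denotes factors of the form $C(qL)^C$. Only finitely many occur, so the
absolute constant $q_0$ can be chosen to ensure that each satisfies
\begin{equation}\label{eq:P}
 \cP\le e^{n/20}.
\end{equation}

\begin{proof}
Put $\tau=tL\le n$. For $k=(k_2,k_3)\in\{n+1,\dots,2n\}^2$, the function
\[
 Y_k(x)=e^{\mathrm i\pi(k_2x_2+k_3x_3)}
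 \cosh\Big(x_1\sqrt{\pi^2\|k\|_2^2-\tau^2}\Big)
\]
is a $\tau$-solution. It and its gradient are bounded by $e^{Cn}$ on $Q_9$. Define
two shells, open on opposite sides, and a tube:
\begin{gather*}
 \Sigma^+=\{\tfrac72\le|x|\le\tfrac{13}2,\ x_1\ge-\tfrac52\},\qquad
 \Sigma^-=\{4\le|x|\le6,\ x_1\le2\},\\
 \cT=[-1,1]^2\times[-6,6].
\end{gather*}
Both $Q_3\cup\Sigma^+$ and $Q_3\cup\cT\cup\Sigma^-$ have connected complement.

Fix a smooth cutoff $\chi_1$, supported in $Q_{13/4}$ and equal to one near $Q_3$.
Apply Lemma \ref{lem:runge} to $f=\chi_1Y_k$ and $\cK=Q_3\cup\Sigma^+$, with $R$ a
large multiple of $n$. Here $g$ vanishes on a fixed neighbourhood of $\cK$. We
obtain a $\tau$-solution $U_k^+$ with
\[
 |U_k^+-Y_k|\le e^{-10n}\text{ on }Q_3,\qquad
 |U_k^+|\le e^{-10n}\text{ on }\Sigma^+,\qquad
 |U_k^+|\le e^{Cn}\text{ on }Q_9 .
\]

Next fix a smooth cutoff $\chi_2$, equal to one near $Q_3\cup\cT$ and supported
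within distance $\frac18$ of this set. Put $f=\chi_2U_k^+$. A point of the support
of $\chi_2$ within distance $\frac18$ of $\Sigma^-$ has distance at least
$\frac38$ from the complement of $\Sigma^+$. By \eqref{eq:interior}, both $f$ and
$g=(\Delta+\tau^2)f$ are bounded by $Ce^{-9n}$ at such points. Also, $g=0$ near
$Q_3\cup\cT$, and $\sup|g|\le e^{Cn}$. Lemma \ref{lem:runge} with
$\cK=Q_3\cup\cT\cup\Sigma^-$ gives a $\tau$-solution $U_k^-$ with
\[
 |U_k^--U_k^+|\le Ce^{-9n}\text{ on }Q_3\cup\cT,\qquad
 |U_k^-|\le Ce^{-9n}\text{ on }\Sigma^- .
\]
Both functions $U_k^\pm$ are bounded by $e^{C_1n}$ on $Q_9$, where $C_1$ does not
depend on $\theta_0$. By \eqref{eq:interior}, each of the above smallness
estimates also holds for the gradient, with the bound $Ce^{-8n}$, at distance at
least $\frac12$ from the complement of the set concerned.

Choose $\theta_0=1/(2C_1+16)$. For $|j|\le5L$, let $u_{k,j}^\pm\in V$ be the
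approximation of $U_k^\pm(\cdot/L)$ given by Lemma \ref{lem:approx}. Put
$u_{k,j}^\pm=0$ for the other $j$. If $L_0$ is large, the errors in the values and
the gradients are at most
\[
 (C/L)^qe^{C_1n}\le L^{-q/2}e^{C_1n}\le e^{-8n}.
\]
On the elements listed in (c), redefine $u_{k,j}^-$ to be $u_{k,j}^+$. By the
estimate on $Q_3\cup\cT$, the errors remain at most $Ce^{-8n}$. Now set
$u^\pm=\sum_k\bc_ku_k^\pm$. Properties (a) and (c) follow at once.

Between two elements with $|j|\le5L$, the jumps of $u_k^\pm$ and of its normal
derivative are differences of approximation errors. On the faces with
$|x|=5L+\frac12$ and $\pm x_1>-L$, they are small because $U_k^\pm$ is small on
$\Sigma^\pm$. In both cases they are at most $Ce^{-8n}$. The energy in (b) is
therefore at most $C\Lambda L^3n^2e^{-16n}\|\bc\|_2^2$, and \eqref{eq:P} proves
(b).

Finally, $u^+$ differs from $Y=\sum_k\bc_kY_k(\cdot/L)$ by at most
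$\frac12\|\bc\|_2$ on $Q_L$. By orthogonality and $\cosh\ge1$, the mean of $|Y|^2$
over $[-\frac12,\frac12]\times[-L,L]^2$ is at least $\|\bc\|_2^2$. This proves
(d). If $\bc_k=0$ unless $k_2\equiv n+1\pmod{2L}$, the same bound holds for the
mean over $[-\frac12,\frac12]^2\times[-L,L]$. This proves (e).
\end{proof}

The functions $u^\pm$ have small energy only in a half-space. The next lemma
controls a function by its energy in the whole space. A small number of linear
conditions makes the constant independent of $m$.

\begin{lemma}\label{lem:stab}
Let $\sigma\ge2t$ and let $I$ be a bounded interval. Consider the discrete
functions $z$ on $\R^3$ supported on finitely many elements with
$1\le j_2,j_3\le m$. On a subspace of codimension at most
$2(1+\sigma(m+1)/\pi)^2$,
\[
 \|z\|_{I\times\R^2}\le C(1+\sigma)^3(1+\sigma^{-2}+|I|^2)\,J_{\R^3}(z)^{1/2}.
\]
\end{lemma}

\begin{proof}
Regard $z$ as periodic in $x_2$ and $x_3$, with period $m+1$. This does not change
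its jumps. For a periodic function $\phi\in H^2$, Green's formula and the trace
inequality on each element give
\begin{equation}\label{eq:green}
 \Big|\int z\,(\Delta+t^2)\bar\phi\,dx\Big|
 \le C(1+t)J_{\R^3}(z)^{1/2}\|\phi\|_{H^2},
\end{equation}
where the integrals are over one period. Let $g$ equal $z$ for $x_1\in I$ and zero
elsewhere. Denote its Fourier coefficients by $g_\xi(x_1)$, where
$\xi\in\frac{2\pi}{m+1}\Z^2$. We solve
\[
 \phi_\xi''+(t^2-\|\xi\|_2^2)\phi_\xi=g_\xi\quad\text{on }\R .
\]

If $\|\xi\|_2\ge\sigma$, then $\|\xi\|_2^2-t^2\ge\frac34\|\xi\|_2^2$. The Fourier
transform in $x_1$ gives solutions whose total contribution to $\|\phi\|_{H^2}$ is
at most $C(1+\sigma^{-2})\|g\|_{L^2}$.

For each $\xi$ with $\|\xi\|_2<\sigma$, require $g_\xi$ to be orthogonal to the
two solutions of the homogeneous equation. These are the conditions counted in the
statement. The solution $\phi_\xi$ that vanishes to the left of $I$ then vanishes
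to its right as well, and $\|\phi_\xi\|_I\le|I|^2\|g_\xi\|_I$. For
$\|\xi\|_2\le t$, this inequality holds because the kernel in the variation of
constants formula is bounded by $|I|$. For $\|\xi\|_2>t$, it follows from
$\|\phi_\xi'\|_I^2\le\|g_\xi\|_I\|\phi_\xi\|_I$ and Poincar\'e's inequality. By
the differential equation, these modes contribute at most
$C(1+\sigma^2)(1+|I|^2)\|g\|_{L^2}$ to $\|\phi\|_{H^2}$.

For the resulting $\phi$, the left side of \eqref{eq:green} is $\|g\|_{L^2}^2$,
and the estimate follows.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:face}
For every $b\ge1$ there is $c_b>0$ with the following property. Let $q\ge q_0$,
$t\ge e^{-bq}$, $t\ell\le c_bq$ and $1\le\ell\le c_bm$. Let $F$ be an interior
face, and assume one of the following:
\begin{itemize}
\item[(i)] the scaling on $F$ has bandwidth $\ell$, and
$\lambda_{\max}\le e^{bq}$;
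\item[(ii)] the scaling on $F$ is economic deluxe, and $\lambda_{\max}\le e^{bq}$;
\item[(iii)] the scaling is arbitrary, and $U_F$ is selected by \eqref{eq:gevp}
with $\Theta_F\le e^{bq}$.
\end{itemize}
In (i) and (ii), all the dual subspaces are arbitrary. Then
\[
 N_F\ge c_b\,p\,\frac{m^2}{\ell^2}\log^2(2\ell).
\]
\end{theorem}

\begin{proof}
\emph{Choice of parameters.}
Fix an integer $A\ge L_0$ with $\lfloor A/2\rfloor\ge40C_2$ and
$\theta_0\log A\ge24b$, and put $L=A\ell$. If $c_b$ is small, then $tL\le q/600$
and $m\ge12L$. Lemma \ref{lem:packet} applies with $n\ge12bq$. Hence
\begin{equation}\label{eq:par}
 e^{bq}\le e^{n/12},\qquad \Lambda\le e^{n/4},\qquad
 \varepsilon^2:=\Lambda e^{-2n}\le e^{-7n/4}.
\end{equation}

Place $\nu=\lfloor m/(12L)\rfloor^2\ge(m/(24L))^2$ translates of the functions of
that lemma at the centres
\[
 (0,\,6L+12Li_2,\,6L+12Li_3),\qquad 0\le i_2,i_3<\lfloor m/(12L)\rfloor .
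\]
Their supports are separated by zero elements, so their energies and squared norms
add. They meet no glob other than $F$, even after a shift by at most $L$ in the
$x_1$-direction. We write $\bc$ for the combined vector of $\nu n^2$ coefficients.

We use Lemma \ref{lem:stab} with $\sigma=n/(300L)\ge2t$ and $|I|\le7L$. Its
constant is then a factor $\cP$. Since $\sigma(m+1)/\pi\le0.08\,n\sqrt\nu$ and $n$
is large, each use requires at most $\nu n^2/16$ linear conditions.

We shall prove that $N_F\ge\nu n^2/4$. This implies the theorem, because
$n\ge\frac12\theta_0q\log(2\ell)$ and $L=A\ell$. Suppose, to the contrary, that
$N_F<\nu n^2/4$.

\emph{Case (i).}
Let $w_1$ be the sum of the translates of $u^+$, restricted to $D_1$. Let $w_2$ be
the sum of the translates of $u^-$, restricted to $D_2$. Put $w_r=0$ in the other
subdomains, and let $v^+$ and $v^-$ be the values of $w_1$ and $w_2$ on $F$. Let
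$z$ be the discrete harmonic function that vanishes on the other globs and
satisfies
\[
 z|_F=v^++D_F^{(2)}(v^--v^+).
\]
It depends linearly on $\bc$, is supported in $\bar D_1\cup\bar D_2$, and
satisfies $a(z)=J_{\R^3}(z)$.

By counting dimensions, choose $\bc\ne0$ such that $v^+-v^-\in U_F$ and $z$
satisfies the conditions of Lemma \ref{lem:stab} for $I=(-\frac12,\frac12)$. Then
$w\in\widetilde W$ and $z=E_Dw$. By Lemma \ref{lem:packet}(c) and $\ell\le L$, we
have $z=v^+$ on the face elements within distance $L$ of a centre. Parts (d) and
(b) of that lemma, with \eqref{eq:lmax}, give
\[
 \|\bc\|_2^2\le\|z|_F\|^2\le\cP a(z)
 \le\cP e^{bq}\varepsilon^2\|\bc\|_2^2 .
\]
This contradicts \eqref{eq:P} and \eqref{eq:par}.

\emph{Preparation for (ii) and (iii).}
We need functions whose size on $F$ is not much greater than their size beyond the
slab. For a single copy of $u^+$, consider the forms
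\[
 G_i(\bc)=\sum_{j_1\ge-i(\ell+1)}\|u_j^+\|_{K_j}^2,\qquad
 0\le i\le i_0:=\lfloor A/2\rfloor .
\]
They increase with $i$, and they lie between $\|\bc\|_2^2$ and
$e^{2C_2n}\|\bc\|_2^2$. For some $i<i_0$ we therefore have
$\det G_{i+1}/\det G_i\le e^{2C_2n^3/i_0}$. All $n^2$ eigenvalues of
$G_i^{-1}G_{i+1}$ are at least one, so at least half of them are at most
$e^{4C_2n/i_0}\le e^{n/10}$.

Restrict the coefficients of each copy to the span of the corresponding
eigenvectors. This leaves a space of dimension at least $\nu n^2/2$. Shift all the
copies by $(i+1)(\ell+1)\le L$ in the positive $x_1$-direction, and let $u$ be the
restriction of their sum to $D_1$. With $v=u|_F$ and
$\mu^2=\sum_{j_1>\ell}\|u_j\|_{K_j}^2$, we have
\begin{equation}\label{eq:mu}
 \mu\ge\|\bc\|_2,\qquad \|v\|\le e^{n/20}\mu,\qquad
 a_1(u)\le\varepsilon^2\mu^2 .
\end{equation}

Write $v=v_1+v_2$ with $T_F(v)=S_F^{(1)}(v_1)+S_F^{(2)}(v_2)$. Let $y_r$ be the
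minimizer defining $S_F^{(r)}(v_r)$. Both $u-y_1$ and $y_2$ equal $v_2$ on $F$.
They therefore define a discrete function $z$, equal to $u-y_1$ in $D_1$, to $y_2$
in $D_2$, and to zero elsewhere. This function depends linearly on $\bc$, equals
$u$ for $j_1>\ell$, and satisfies
\[
 J_{\R^3}(z)\le2\varepsilon^2\mu^2+2T_F(v).
\]
Impose on $z$ the conditions of Lemma \ref{lem:stab} for $I=(\ell+\frac12,7L)$.
Then $\mu^2\le\cP(\varepsilon^2\mu^2+T_F(v))$. Since
$\cP\varepsilon^2\le\frac12$, it follows that
\begin{equation}\label{eq:Tlow}
 \mu^2\le\cP\,T_F(v).
\end{equation}
Impose also $v\in U_F$. The remaining space has dimension greater than
$3\nu n^2/16$.

\emph{Case (iii).}
Take any $\bc\ne0$ in this space. By \eqref{eq:T}, \eqref{eq:safe} and
\eqref{eq:mu},
\[
 T_F(v)\le A_F(v)\le\Theta_FB_F(v)\le\Theta_Fa_1(u)
 \le e^{bq}\varepsilon^2\mu^2 .
\]
By \eqref{eq:P} and \eqref{eq:par}, this contradicts \eqref{eq:Tlow}.

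\emph{Case (ii).}
Let $w_1=u$ and $w_r=0$ for $r\ne1$. Then $w\in\widetilde W$ and
$(E_Dw)|_F=D_F^{(1)}v$. Choose $\bc\ne0$ so that $E_Dw$ also satisfies the
conditions of Lemma \ref{lem:stab} for $I=(-\frac12,\frac12)$. That lemma and
\eqref{eq:lmax} give
\[
 \|D_F^{(1)}v\|\le\cP e^{bq/2}\varepsilon\mu .
\]
For economic deluxe scaling, $T_F=S_F^{(2)}D_F^{(1)}$. Using \eqref{eq:Tlow},
\eqref{eq:bounded}, \eqref{eq:mu} and \eqref{eq:par}, we obtain
\[
 \mu^2\le\cP\Lambda\,\|v\|\,\|D_F^{(1)}v\|
 \le\cP\,e^{(\frac14+\frac1{20}+\frac1{24}-\frac78)n}\mu^2<\mu^2 .
\]
This contradiction completes the proof.
\end{proof}

Near an edge, no assumption on the scaling is needed.

\begin{theorem}\label{thm:edge}
For every $b\ge1$ there is $c_b>0$ with the following property. Let $q\ge q_0$,
$e^{-bq}\le t\le c_bq$ and $m\ge1/c_b$. For arbitrary dual subspaces and scalings
with $\lambda_{\max}\le e^{bq}$, every interior edge $E$ satisfies
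\[
 N_E+2\sum_FN_F\ge c_b\,pm ,
\]
where the sum is over the four faces adjacent to $E$.
\end{theorem}

\begin{proof}
Let $E$ consist of the elements with $j_1=j_2=0$ and $1\le j_3\le m$. Take $L=A$,
with $A$ as in the preceding proof, so that \eqref{eq:par} holds. Place
$\lfloor m/(12L)\rfloor$ translates of $u^\pm$ at the centres $(0,0,6L+12Li)$.
Restrict the coefficients of each to the subspace in Lemma \ref{lem:packet}(e).
The total dimension is at least
\[
 \lfloor m/(12L)\rfloor\,n^2/(2L)\ge c_b\,pm .
\]

For each of the four subdomains $D_r$ around $E$, define a family $w^r$ that
vanishes in all the other subdomains. In $D_r$, it is the sum of the translates of
$u^+$ if $D_r$ lies in $x_1>0$, and of $u^-$ otherwise. By Lemma
\ref{lem:packet}(c), (e) and (b), the four sums have the same value $v$ on $E$,
and
\[
 \|v\|\ge\|\bc\|_2,\qquad \tilde a(w^r)\le\varepsilon^2\|\bc\|_2^2 .
\]
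The requirement that all four $w^r$ belong to $\widetilde W$ amounts to at most
$N_E+2\sum_FN_F$ linear conditions. If the conclusion fails, some $\bc\ne0$
satisfies them.

The function $E_Dw^r$ equals $D_E^{(r)}v$ on $E$. It vanishes on the two faces
adjacent to $E$ that do not belong to $D_r$. Thus every element of $E$ has a
neighbour on which $E_Dw^r=0$, and \eqref{eq:jump} gives
$\|D_E^{(r)}v\|\le C^qa(E_Dw^r)^{1/2}$. Since the scalings sum to the identity,
\[
 \|\bc\|_2\le\sum_r\|D_E^{(r)}v\|\le4C^qe^{bq/2}\varepsilon\|\bc\|_2
 \le4C^qe^{-5n/6}\|\bc\|_2 .
\]
Here $C$ does not depend on $A$, and $n\ge\frac12\theta_0q\log A$. For $A$ large
enough, this is a contradiction.
\end{proof}

A lower bound for $\lambda_{\max}$ does not by itself bound the condition number
from below. For the two cheapest scalings we can also control $\lambda_{\min}$.

\begin{corollary}\label{cor:cond}
For every $b\ge1$ there is $c_b>0$ with the following property. Let $q\ge q_0$,
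$e^{-bq}\le t\le c_bq$ and $m\ge1/c_b$. Suppose that an interior face $F$ has
multiplicity scaling, or economic deluxe scaling with $\ell=1$. For arbitrary dual
subspaces,
\[
 \lambda_{\max}/\lambda_{\min}\le e^{bq}\quad\text{implies}\quad
 N_F\ge c_b\dim W_F .
\]
\end{corollary}

\begin{proof}
For $\ell=1$, the extension defining $S_F^{(r)}(v)$ passes from $v_j$ to zero in
two jumps. By \eqref{eq:jump}, $S_F^{(r)}(v)\ge C^{-q}\|v\|^2$. With
\eqref{eq:bounded}, this shows that both scalings satisfy
$\|D_F^{(r)}\|\le C^q\Lambda$.

Divide each row of $F$ into groups of three to five consecutive elements. Let
$Z\subset W_F$ consist of the functions that equal a single member of $V$ on each
group. Then $\dim Z\le\frac13\dim W_F$, and \eqref{eq:jump} gives
$\operatorname{dist}(w_r|_F,Z)^2\le C^qa_r(w_r)$.

Choose a unit vector $y\in W_F$ orthogonal to $D_F^{(1)}Z+D_F^{(2)}Z$, and put
$g(u)=(u|_F,y)$. By \eqref{eq:M}, $\langle g,M^{-1}g\rangle\le C^q\Lambda^2$.
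Testing with the discrete harmonic extension of $y$ and using \eqref{eq:bounded},
we get $\langle g,\widehat S^{-1}g\rangle\ge(Cq^{10}\Lambda)^{-1}$. Hence
\[
 \lambda_{\min}\le
 \frac{\langle g,M^{-1}g\rangle}{\langle g,\widehat S^{-1}g\rangle}
 \le C^q\Lambda^3\le e^{Cbq}.
\]
It follows that $\lambda_{\max}\le e^{Cbq}$. Apply Theorem \ref{thm:face} with
$\ell=1$ and with $Cb$ in place of $b$.
\end{proof}

\subsection{Upper bound}

The upper bound rests on the following local inequality.

\begin{lemma}\label{lem:local}
There is an absolute integer $A_0\ge2$ with the following property. Let $\rho\ge1$
be an integer with $t\rho\le q$. For $j\in\Z^3$, let $\omega$ and $\omega^*$ be
the interiors of $Q_{\rho+1/2}(j)$ and $Q_{A_0\rho+1/2}(j)$. On a subspace of the
discrete functions on $\omega^*$ of codimension at most $Cq^2\log^2(2\rho)$,
\[
 \|u\|_\omega^2\le Cq^2\rho^2J_{\omega^*}(u).
\]
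\end{lemma}

\begin{proof}
Write $J=J_{\omega^*}(u)$. Impose the $p$ conditions $u_j=0$. Adding
\eqref{eq:jump} along paths of adjacent elements gives
\[
 \|u\|_{\omega^*}\le(C\rho)^{Cq}J^{1/2}.
\]

Let $\mathcal S$ be the union of the mesh faces inside $\omega^*$. In $\omega^*$,
the distribution $(\Delta+t^2)u$ consists of a single layer and a double layer on
$\mathcal S$, with densities $\pm[\partial_{\mathbf n}u]$ and $\pm[u]$. Let $u^0$
be the convolution of these layers with $\Phi_t$. Since $t|x-y|\le Cq$ in
$\omega^*$,
\[
 |u^0(x)|\le Cq\int_{\mathcal S}
 \frac{|[u]|+t^{-1}|[\partial_{\mathbf n}u]|}{|x-y|^2}\,ds(y).
\]
Let $d(x)$ be the distance from $x$ to the nearest mesh plane. Integrating plane
by plane in the first estimate, and element by element in the second, we have
\[
 \int_{\mathcal S}\frac{ds(y)}{|x-y|^2}\le C\big(\rho+|\log d(x)|\big),\qquad
 \int_{\omega^*}\frac{\rho+|\log d(x)|}{|x-y|^2}\,dx\le C\rho^2 .
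\]
On the elements near $y$, the second estimate uses H\"older's inequality with
exponents $5$ and $\frac54$. The Cauchy--Schwarz inequality and Fubini's theorem
now give $\|u^0\|_{\omega^*}^2\le Cq^2\rho^2J$.

The remainder $u^1=u-u^0$ is a $t$-solution in $\omega^*$. It depends linearly on
$u$, and $\|u^1\|_{\omega^*}\le(C\rho)^{Cq}J^{1/2}$. Require its derivatives of
order less than $k$ to vanish at $j$. By the Helmholtz equation, it suffices to
require this for $\beta_1\le1$, which gives $k^2$ conditions. If $A_0$ is large
compared with the constant in \eqref{eq:interior}, Taylor's formula yields
\[
 \|u^1\|_\omega\le Ce^{A_0q}2^{-k}\|u^1\|_{\omega^*}.
\]
For $k=\lceil Cq\log(2\rho)\rceil$ with $C$ large, this is at most $J^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $q\ge1$,
$1\le\ell\le m$, $t\ell\le q$ and $\Theta_F\ge C_0q^{12}\Lambda$. With economic
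deluxe scaling, the adaptive algorithm satisfies, on every face,
\[
 N_F\le Cp\Big(m+\frac{m^2}{\ell^2}\log^2(2\ell)\Big).
\]
\end{theorem}

\begin{proof}
Fix a power of two $\delta_0\ge32A_0$. If $\ell<\delta_0$, the result follows from
$N_F\le pm^2$. Assume that $\ell\ge\delta_0$. We first show that
\begin{equation}\label{eq:oneside}
 S_F^{(1)}(v)\le C_0q^{12}\Lambda\,\bar S_F^{(1)}(v)
\end{equation}
on a subspace whose codimension has the stated order.

Choose a minimizer $u$ for $\bar S_F^{(1)}(v)$ that depends linearly on $v$. On
the elements meeting $D_1$, define
\begin{gather*}
 \delta(j)=\min\{\ell+1,\ j_2,\ j_3,\ m+1-j_2,\ m+1-j_3\},\\
 \chi_j=\min\big\{1,\max\{0,\,2-4j_1/\delta(j)\}\big\},
\end{gather*}
with $\chi_j=0$ when $\delta(j)=0$. Then $\chi_j=1$ on $F$, while $\chi_j=0$ on
the other globs and for $j_1\ge\ell$. Thus $\chi u=(\chi_ju_j)$, extended by zero,
is admissible in the definition of $S_F^{(1)}(v)$.

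Let $\cJ$ be the set of $j$ for which $\chi_i\ne\chi_j$ on some adjacent element
$K_i$. For such $j$ and $i$,
\[
 \tfrac14\delta(j)-2\le j_1\le\tfrac12\delta(j)+2,\qquad
 |\chi_i-\chi_j|\le\frac{C}{1+\delta(j)} .
\]
From $\chi_ju_j-\chi_iu_i=\chi_i(u_j-u_i)+(\chi_j-\chi_i)u_j$ and
\eqref{eq:inverse}, we obtain
\begin{equation}\label{eq:cut}
 a_1(\chi u)\le2a_{1,\ell}(u)+Cq^{10}\Lambda\sum_{j\in\cJ}
 \frac{\|u_j\|_{K_j}^2}{(1+\delta(j))^2}.
\end{equation}
Any terms on $\partial\Omega$ are simply multiplied by $\chi_j^2\le1$.

There are at most $Cm$ indices $j\in\cJ$ with $\delta(j)<\delta_0$. We impose
$u_j=0$ for these, at a cost of $Cpm$ conditions. For
$\delta_0\le2^k\le\ell+1$, put
\[
 \cJ_k=\{j\in\cJ:2^k\le\delta(j)<2^{k+1}\},\qquad
 \rho_k=\lfloor2^k/(16A_0)\rfloor .
\]
Choose a maximal subset of $\cJ_k$ with mutual distances greater than $\rho_k$. At
each of its points $j$, impose the conditions of Lemma \ref{lem:local} with
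$\rho=\rho_k$. The boxes $\omega$ cover the elements of $\cJ_k$. Each box
$\omega^*$ consists of complete elements $K_i$ of the slab with
$\delta(j)/8\le i_1\le3\delta(j)/4$. Hence the boxes $\omega^*$, taken over all
$k$, have bounded overlap. The sum in \eqref{eq:cut} is therefore at most
$Cq^2a_{1,\ell}(u)$, which proves \eqref{eq:oneside}.

It remains to count the conditions. If $2^{k+1}\le\ell+1$, then $\cJ_k$ lies
within distance $2^{k+1}$ of the perimeter of $F$, and at most $Cm2^{-k}$ boxes
are used. For the one remaining value of $k$, at most $Cm^2/\ell^2$ boxes are
used. The number of conditions is thus at most
\[
 Cpm+Cq^2m\sum_{k\ge1}k^22^{-k}+Cq^2\frac{m^2}{\ell^2}\log^2(2\ell),
\]
as required. The same argument applies in $D_2$.

Finally, choose a decomposition $v=v_1+v_2$, linear in $v$, with
$B_F(v)=\bar S_F^{(1)}(v_1)+\bar S_F^{(2)}(v_2)$. Require each $v_r$ to lie in the
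subspace just constructed for $D_r$. Then
\[
 A_F(v)=T_F(v)\le S_F^{(1)}(v_1)+S_F^{(2)}(v_2)\le\Theta_FB_F(v).
\]
By the min--max principle, the number of eigenvalues exceeding $\Theta_F$ is at
most the total number of conditions.
\end{proof}

Combining the lower and upper bounds, we arrive at the main result.

\begin{theorem}\label{thm:main}
For every $b\ge1$ there is $c_b>0$ with the following property. Let $q\ge q_0$,
$1\le\ell\le m$, $\kappa\eta=t\ell\le c_bq$, and
\[
 C_0q^{12}\big(1+(\kappa h)^{-2}\big)\le\Theta_F\le e^{bq},\qquad
 1\le\Theta_E\le e^{bq}.
\]
Then the adaptive algorithm, with economic deluxe scaling on the faces and any
scaling on the edges, satisfies
\[
 c_b\,p\Big(m+\frac{m^2}{\ell^2}\log^2(2\ell)\Big)\le\frac{N_\Pi}{N_d}
 \le C\,p\Big(m+\frac{m^2}{\ell^2}\log^2(2\ell)\Big).
\]
If $t\ge e^{-bq}$, the lower bound also holds for arbitrary dual subspaces with
$\lambda_{\max}\le e^{bq}$, provided each face scaling is economic deluxe or has
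bandwidth $\ell$. Without this restriction on the scalings,
$N_\Pi/N_d\ge c_b\,pm$ still holds.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}, since an edge has only $pm$
unknowns and a vertex has only $p$.

For the lower bounds, Lemma \ref{lem:known} shows that
$\lambda_{\max}\le e^{Cbq}$ in all cases. For the adaptive algorithm, the
condition on $\Theta_F$ implies $t\ge e^{-bq}$. Let $c'$ be the smaller of the
constants in Theorems \ref{thm:face} and \ref{thm:edge} for the exponent $Cb$.
Since $n_d\ge4$, the numbers of interior faces, interior edges and vertices are
each at least $N_d/32$.

If $m\ge1/c'$, sum Theorem \ref{thm:edge} over the interior edges. Each face is
adjacent to at most four edges, so $N_\Pi\ge c_bN_d\,pm$. If $m<1/c'$, the vertex
unknowns give the same bound.

If $\ell\le c'm$, Theorem \ref{thm:face} supplies the second term of the lower
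bound. If $\ell>c'm$, that term is bounded by a multiple of the first, because
$m^2\ell^{-2}\log^2(2\ell)\le C(c')^{-2}m$.
\end{proof}

\begin{remark}
In the range of Theorem \ref{thm:main}, the coarse space has the optimal order
$N_d\,pm$ exactly when $\ell/\log(2\ell)\gtrsim\sqrt m$, that is, when
\[
 \eta\gtrsim\sqrt{hH}\,\log(H/h).
\]
For $\eta=h$ it is larger by a factor of order $H/h$. The noneconomic deluxe
algorithm has the optimal order under the hypotheses for $\ell=m$. Indeed, its
forms $S_F^{(r)}$ are those of \eqref{eq:slab} with $\ell=m$, and its forms
$\bar S_F^{(r)}$ are at least as large.
\end{remark}

\section{Conclusions}

We have determined the order of the coarse space of the economic adaptive BDDC
algorithm for three-dimensional PWLS systems in the range of Theorem
\ref{thm:main}. In that range, a different selection of face and edge constraints
can reduce the coarse space of \cite{PSWZ} by at most a constant factor, as long
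as the economic deluxe scaling is kept and $\lambda_{\max}\le e^{bq}$. A scaling
of bandwidth $\eta$ cannot do better. A slab of width $\sqrt{hH}\log(H/h)$ gives
the smallest order that any scaling on the globs permits. For the multilevel
algorithm of \cite{PSWZ}, these statements describe the first coarse problem.

The lower bounds are asymptotic. We have not computed $q_0$ or $c_b$, and we make
no quantitative claim about the experiments in \cite{PSWZ}, where $q\le3$. The
statements on economic versions refer to the slab problems \eqref{eq:slab}, which
preserve the bound of Lemma \ref{lem:known}. The paper \cite{PSWZ} refers to
\cite{KRR} for its economic version and does not spell out the conditions on the
inner side of the slab. Other conditions there are not covered, although Theorem
\ref{thm:face}(i) and Theorem \ref{thm:edge} do not depend on this choice. We do
not know whether the upper bound holds for a tolerance independent of $p$ and
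$\kappa h$, or whether a banded scaling can attain it for large $\ell$.

\end{document}
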